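\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\bccpl}{\mathrm{Cpl}_{\mathrm{bc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Law}{Law}

\title{Entropic adapted Wasserstein distance on Gaussians:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

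\begin{document}
\maketitle

\begin{abstract}
The entropic adapted Wasserstein distance compares laws of time series through couplings that respect the flow of information. Acciaio--Hou--Pammer \cite{AHP} found its value and its optimizers for non-degenerate multidimensional Gaussian processes, by dynamic programming followed by a matrix optimization. We prove their result in full without either step. In suitable coordinates, the bivariate normal density shows that the cost of any bi-causal coupling is the claimed value plus a multiple of its relative entropy with respect to the claimed optimizer. Without regularization, the remainder is a sum of squares.
\end{abstract}

\section{Introduction}

Adapted optimal transport measures the distance between stochastic processes using only couplings in which neither process anticipates the other; see \cite{BBLZ}, and \cite{EP} for its entropic regularization. Gaussian processes are among the few for which the problem can be solved exactly. This was done by Gunasingam--Wong \cite{GW25} for real-valued processes without regularization, and by Acciaio--Hou--Pammer \cite{AHP} in any dimension and with regularization. The purpose of this note is to derive the latter result from a single identity.

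Let $\mu,\nu$ be laws on $\R^{dT}$ of $\R^d$-valued processes with $T$ time steps. Given $\lambda\ge0$, the cost of a coupling $\pi\in\cpl(\mu,\nu)$ is
\[
 J_\lambda(\pi)\coloneqq\int|x-y|^2\,d\pi+\lambda\DKL(\pi|\mu\otimes\nu),
\]
with $\DKL$ the relative entropy. Minimizing over bi-causal couplings (Definition~\ref{def:bc}) gives the entropic adapted Wasserstein distance,
\[
 \AW^2_{2,\lambda}(\mu,\nu)\coloneqq\inf_{\pi\in\bccpl(\mu,\nu)}J_\lambda(\pi),
 \qquad \AW_2\coloneqq\AW_{2,0}.
\]
The solution for Gaussians involves the odd function
\[
 f_\lambda(s)\coloneqq\frac{4s}{\lambda+\sqrt{\lambda^2+16s^2}}\quad(s\ne0),
 \qquad f_\lambda(0)\coloneqq0,
\]
which is the function $f_\lambda$ of \cite{AHP} in rationalized form. Thus $f_0$ is the sign function, while for $\lambda>0$ the number $\rho=f_\lambda(s)$ satisfies
\begin{equation}\label{eq:root}
 |\rho|<1\qquad\text{and}\qquad\frac{\lambda\rho}{2(1-\rho^2)}=s .
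\end{equation}

The main results of \cite{AHP} appear below as Theorems~\ref{thm:value} and~\ref{thm:opt}, and the identity behind them is Theorem~\ref{thm:excess}. It is easiest to read when $d=1$ and $\lambda>0$.

\begin{theorem}\label{thm:intro}
Take $d=1$, $\lambda>0$, $\mu=\calN(a,A)$ and $\nu=\calN(b,B)$, where $A,B$ are positive definite with Cholesky factors $L,M$. Let $N$ be the diagonal part of $M^\top L$ and $P_\lambda=f_\lambda(N)$. The Gaussian coupling $\pi^\lambda$ with cross-covariance $LP_\lambda M^\top$ is bi-causal, and every $\pi\in\bccpl(\mu,\nu)$ satisfies
\begin{align*}
 J_\lambda(\pi)={}&|a-b|^2+\tr(A+B)-2\tr(P_\lambda N)-\frac\lambda2\log\det(I-P_\lambda^2)\\
 &+\lambda\DKL(\pi|\pi^\lambda).
\end{align*}
\end{theorem}

Only the last term depends on $\pi$. It is non-negative and vanishes exactly at $\pi^\lambda$. The value, and the existence, Gaussianity and uniqueness of the optimizer, therefore follow at once. We now set this argument beside the earlier ones and say what it borrows from them.

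\medskip
\noindent$\diamond$ \emph{Direct verification vs dynamic programming.}
The only earlier proof we know that covers $\lambda>0$ and $T\ge2$ is that of \cite{AHP}. It first produces a Gaussian optimizer by backward induction. This rests on a dynamic programming principle, on the solution of classical entropic transport between Gaussians, and on a stability theorem for entropic transport. It then optimizes over contraction matrices, using von Neumann's trace inequality and strict convexity. None of these tools is needed here. Besides the Cholesky and singular value decompositions, which occur in the statement, we use two textbook facts: uncorrelated jointly Gaussian vectors are independent, and $\DKL(\alpha|\beta)\ge0$ with equality if and only if $\alpha=\beta$.

\medskip
\noindent$\diamond$ \emph{Regularized vs unregularized problem.}
For $\lambda=0$ and $d=1$, Jiang--Lim \cite[Section~1]{JL} already obtain the value in a few lines. They observe that, under any bi-causal coupling, the noises driving the two processes are uncorrelated at distinct times. For Gaussian couplings this is in the proof of \cite[Theorem~2.2]{AHP}. Lemma~\ref{lem:bc} and Step~1 of Section~\ref{sec:proof} reprove and apply this observation in block form, and we claim no novelty for them. Our contribution is the regularized case: once the noises are rotated, the entropy cancels the part of the quadratic cost that depends on the coupling.

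\medskip
\noindent$\diamond$ \emph{Adapted vs classical entropic transport.}
For $T=1$, one can solve a matrix fixed-point equation \cite{JMPC}. Alternatively, one reduces to Gaussian couplings by the maximum entropy property and then optimizes a log-determinant functional of the cross-covariance; see \cite[Proposition~9.26]{Pey} and \cite[Sections~2.4--2.5]{GP}, and also \cite{MGM}. Joining the second method to \cite{JL} would avoid dynamic programming, but would keep the Gaussian reduction, the matrix optimization and the study of its equality case. We replace all three by one change of reference measure. The principle behind it is the Pythagorean identity of Csisz\'ar \cite{Csi}, a standard way to verify optimality in entropic transport; see \cite{Nut}, and \cite[Theorem~3.3]{KRW} for martingale constraints. The non-adapted Gaussian form of the identity is recorded in \cite[Proposition~2.9]{GP}, after the optimizer has been found by the second method.

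\medskip
As in \cite{AHP}, the marginals are non-degenerate throughout. For $\lambda=0$, degenerate and filtered Gaussian processes are studied in \cite{ABGHP,GW26}, and Gaussian processes in continuous time in \cite{JL}.

\paragraph{Notations.}
Put $n=dT$. The scalar coordinates of $x\in\R^n$ are $x_1,\dots,x_n$. The first $dt$ of them form $x_{\le t}$, the path up to time $t$, and the others form $x_{>t}$. For $H\in\R^{n\times n}$, $H_{ii}$ is a scalar entry and $H_{t,t}$ is the $t$-th diagonal block. Blocks always have size $d\times d$. A contraction is a matrix of operator norm at most one, and $f_\lambda$ acts on matrices entry by entry. We write $(X,Y)$ for the coordinate maps of $\R^n\times\R^n$ and $\calF_t=\sigma(X_{\le t},Y_{\le t})$. The relative entropy $\DKL(\alpha|\beta)$ equals $\int\log(d\alpha/d\beta)\,d\alpha$ when $\alpha\ll\beta$, and is infinite otherwise. When $\lambda=0$, terms with a factor $\lambda$ are omitted.

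\section{Main results}

We first recall the admissible couplings, writing \cite[Definition~2.1]{AHP} in terms of random variables.

\begin{definition}\label{def:bc}
The set $\bccpl(\mu,\nu)$ of bi-causal couplings consists of those $\pi\in\cpl(\mu,\nu)$ under which, almost surely for each $1\le t<T$,
\[
 \Law(X_{>t}|\calF_t)=\Law(X_{>t}|X_{\le t}),\qquad
 \Law(Y_{>t}|\calF_t)=\Law(Y_{>t}|Y_{\le t}).
\]
\end{definition}

From now on $\mu=\calN(a,A)$ and $\nu=\calN(b,B)$ are laws on $\R^n$, with $A=LL^\top$ and $B=MM^\top$ positive definite and $L,M$ their lower triangular Cholesky factors. Fix singular value decompositions
\[
 (M^\top L)_{t,t}=U_tS_tV_t^\top,\qquad t=1,\dots,T.
\]
Let $U,S,V$ be the block diagonal matrices with blocks $U_t,S_t,V_t$. Then $U,V$ are orthogonal and $S=\diag(s_1,\dots,s_n)$ with $s_i\ge0$. We work in the coordinates $\xi,\eta$ defined by
\begin{equation}\label{eq:coord}
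 X=a+LV\xi,\qquad Y=b+MU\eta .
\end{equation}
Under any $\pi\in\cpl(\mu,\nu)$, each of $\xi,\eta$ has law $\calN(0,I)$. Hence
\[
 C^\pi\coloneqq\E_\pi[\xi\eta^\top]
\]
is a contraction, by the Cauchy--Schwarz inequality. Conversely, if $P$ is a contraction, then $|u|^2+2u^\top Pv+|v|^2\ge0$ for all $u,v$, so we may define
\[
 \pi_P\coloneqq\calN\bigg(\begin{bmatrix}a\\b\end{bmatrix},
 \begin{bmatrix}A&LPM^\top\\MP^\top L^\top&B\end{bmatrix}\bigg).
\]
By \eqref{eq:coord}, the Gaussian couplings are exactly the measures $\pi=\pi_{VDU^\top}$ with $D$ a contraction, and for these $C^\pi=D$.

\begin{lemma}[Cross-covariance of bi-causal couplings]\label{lem:bc}
If $\pi\in\cpl(\mu,\nu)$ is bi-causal, then $C^\pi$ is block diagonal. For Gaussian $\pi$ the converse holds too.
\end{lemma}

\begin{proof}
The matrix $LV$ is invertible and block lower triangular. So $X_{\le t}$ and $\xi_{\le t}$ determine each other and, once they are given, so do $X_{>t}$ and $\xi_{>t}$. The same is true of $Y$ and $\eta$. We may therefore replace $(X,Y)$ by $(\xi,\eta)$ in Definition~\ref{def:bc}. Since $\xi$ and $\eta$ each have independent coordinates, $\pi$ is bi-causal if and only if, for all $t<T$,
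\begin{equation}\label{eq:indep}
 \text{each of $\xi_{>t}$ and $\eta_{>t}$ is independent of $(\xi_{\le t},\eta_{\le t})$.}
\end{equation}
With ``uncorrelated'' in place of ``independent'', this condition says exactly that $C^\pi$ is block diagonal. Independence implies zero correlation, and for jointly Gaussian vectors the two are equivalent.
\end{proof}

For $\lambda\ge0$ let $D_\lambda\coloneqq f_\lambda(S)$, a diagonal contraction. The candidate optimizer is $\pi^\lambda\coloneqq\pi_{VD_\lambda U^\top}$, and the candidate value is
\begin{equation}\label{eq:v}
 v_\lambda\coloneqq|a-b|^2+\tr(A+B)-2\tr(D_\lambda S)-\frac\lambda2\log\det(I-D_\lambda^2).
\end{equation}

\begin{theorem}[Excess cost]\label{thm:excess}
Every $\pi\in\bccpl(\mu,\nu)$, Gaussian or not, satisfies
\begin{align}
 J_0(\pi)&=v_0+\sum_{i=1}^n s_i\,\E_\pi\big[(\xi_i-\eta_i)^2\big],\label{eq:ex0}\\
 J_\lambda(\pi)&=v_\lambda+\lambda\DKL(\pi|\pi^\lambda)\qquad\text{for }\lambda>0.\label{eq:ex}
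\end{align}
\end{theorem}

The computation is carried out in Section~\ref{sec:proof}. Let us first read off from it Theorems~2.4 and~2.5 of \cite{AHP}.

\begin{theorem}[Value]\label{thm:value}
For every $\lambda\ge0$ we have $\AW^2_{2,\lambda}(\mu,\nu)=v_\lambda$, with $v_\lambda$ given by \eqref{eq:v}. As $\lambda\downarrow0$, this converges to
\[
 \AW_2^2(\mu,\nu)=|a-b|^2+\tr(A+B)-2\tr(S).
\]
\end{theorem}

\begin{theorem}[Optimizers]\label{thm:opt}
The minimizers of $J_\lambda$ on $\bccpl(\mu,\nu)$ are as follows.
\begin{enumerate}[label=(\roman*)]
\item For $\lambda>0$, the only minimizer is $\pi^\lambda=\pi_{VD_\lambda U^\top}$.
\item For $\lambda=0$, a bi-causal coupling is a minimizer if and only if $\xi_i=\eta_i$ almost surely whenever $s_i>0$. The Gaussian minimizers are exactly the couplings $\pi_{VDU^\top}$, where $D$ is a block diagonal contraction with $D_{ii}=1$ whenever $s_i>0$. The minimizer is unique if and only if $S$ is invertible.
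\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:value}--\ref{thm:opt}]
By Lemma~\ref{lem:bc}, $\pi^\lambda$ is bi-causal. For $\lambda>0$, the remainder in \eqref{eq:ex} is non-negative and vanishes exactly at $\pi=\pi^\lambda$. This gives the value and (i).

The remainder in \eqref{eq:ex0} is non-negative too. It vanishes if and only if $\xi_i=\eta_i$ almost surely, equivalently $C^\pi_{ii}=1$, whenever $s_i>0$. The coupling $\pi^0$ has this property. This gives the value and the minimizers, and Lemma~\ref{lem:bc} identifies the Gaussian ones. If $S$ is invertible, a minimizer has $\eta=\xi$, which determines it. Otherwise $D=I$ and $D=D_0$ give two different minimizers.

For the limit, write $\tr(D_\lambda S)$ and $\log\det(I-D_\lambda^2)$ as sums over $i$. Indices with $s_i=0$ contribute nothing. If $s_i>0$, then $\rho_i\coloneqq f_\lambda(s_i)\to1$, and $\lambda\log(1-\rho_i^2)=\lambda\log\big(\lambda\rho_i/(2s_i)\big)\to0$ by \eqref{eq:root}. Hence $v_\lambda\to v_0$.
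\end{proof}

\begin{remark}\label{rem:transpose}
In the arXiv version of \cite{AHP}, the statement of Theorem~2.5 prints the blocks of the optimal $P$ as $V_t^\top D_tU_t$, whereas its proof arrives at $V_tD_tU_t^\top$. The second form, used above, is the correct one; see Example~\ref{ex:rot}.
\end{remark}

\subsection{The cases $d=1$ and $T=1$}
For $d=1$, choose $V=I$ and $U_t\in\{-1,1\}$ so that $N=US$. Since $f_\lambda$ is odd, $VD_\lambda U^\top=P_\lambda$, $D_\lambda S=P_\lambda N$ and $D_\lambda^2=P_\lambda^2$. This gives Theorem~\ref{thm:intro}, as well as \cite[Theorems~1.1--1.2]{AHP}. For $T=1$ every coupling is bi-causal. The solution of classical entropic transport between Gaussians, an input in \cite{AHP}, is thus obtained here as a special case.

\subsection{On nearly optimal couplings}
Theorem~\ref{thm:excess} also makes uniqueness quantitative. Suppose that $\pi$ is bi-causal and $J_\lambda(\pi)\le v_\lambda+\varepsilon$. If $\lambda>0$, then $\DKL(\pi|\pi^\lambda)\le\varepsilon/\lambda$. If $\lambda=0$ and $S$ is invertible, then $\E_\pi|\xi-\eta|^2\le\varepsilon/\min_i s_i$. In this sense $\pi$ lies close to the graph $\{\eta=\xi\}$ of the optimal map $x\mapsto b+MUV^\top L^{-1}(x-a)$.

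\section{Proof of Theorem~\ref{thm:excess}}\label{sec:proof}

\begin{proof}
Fix $\pi\in\bccpl(\mu,\nu)$.

\medskip\noindent\emph{Step 1: the quadratic cost.}
By Lemma~\ref{lem:bc}, $C^\pi$ is block diagonal, and the diagonal blocks of $U^\top M^\top LV$ are $S_1,\dots,S_T$. Therefore
\[
 \E_\pi\big[(Y-b)^\top(X-a)\big]=\tr(U^\top M^\top LV\,C^\pi)=\tr(SC^\pi),
\]
and expanding the square gives
\begin{equation}\label{eq:cost}
 J_0(\pi)=|a-b|^2+\tr(A+B)-2\sum_{i=1}^n s_i\,\E_\pi[\xi_i\eta_i].
\end{equation}
As $\E_\pi[(\xi_i-\eta_i)^2]=2-2\E_\pi[\xi_i\eta_i]$ and $D_0S=S$, this is \eqref{eq:ex0}.

\medskip\noindent\emph{Step 2: the entropy.}
Let $\lambda>0$ and $\rho_i=f_\lambda(s_i)$. Under $\pi^\lambda$ the pairs $(\xi_i,\eta_i)$ are independent standard bivariate normals with correlations $\rho_i$. Under $\mu\otimes\nu$ the same holds with correlations $0$. Dividing the two densities, we get $d\pi^\lambda/d(\mu\otimes\nu)=e^\ell$ with
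\[
 \ell=\sum_{i=1}^n\Big[\frac{\rho_i}{2(1-\rho_i^2)}
 \big(2\xi_i\eta_i-\rho_i\xi_i^2-\rho_i\eta_i^2\big)-\frac12\log(1-\rho_i^2)\Big].
\]
Since $\E_\pi[\xi_i^2]=\E_\pi[\eta_i^2]=1$, the function $\ell$ is $\pi$-integrable, and by \eqref{eq:root},
\[
 \lambda\E_\pi[\ell]
 =\sum_{i=1}^n\Big[2s_i\,\E_\pi[\xi_i\eta_i]-2s_i\rho_i-\frac\lambda2\log(1-\rho_i^2)\Big].
\]
On adding \eqref{eq:cost}, the terms $\E_\pi[\xi_i\eta_i]$ cancel and leave
\begin{equation}\label{eq:cancel}
 J_0(\pi)+\lambda\E_\pi[\ell]=v_\lambda .
\end{equation}
Finally,
\begin{equation}\label{eq:chain}
 \DKL(\pi|\mu\otimes\nu)=\E_\pi[\ell]+\DKL(\pi|\pi^\lambda).
\end{equation}
Indeed, $\pi^\lambda$ and $\mu\otimes\nu$ have the same null sets. If $\pi$ is absolutely continuous with respect to them, integrate $\log\frac{d\pi}{d(\mu\otimes\nu)}=\ell+\log\frac{d\pi}{d\pi^\lambda}$ against $\pi$. If it is not, both sides of \eqref{eq:chain} are $+\infty$. Together, \eqref{eq:cancel} and \eqref{eq:chain} give \eqref{eq:ex}.
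\end{proof}

\section{Examples}

The two examples below are variants of those in \cite[Section~4]{AHP}. The first illustrates both identities of Theorem~\ref{thm:excess}, and the second justifies Remark~\ref{rem:transpose}. In both, $T=2$ and $a=b=0$.

\begin{example}[A vanishing singular value]
Let $d=1$ and
\[
 L=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
 M=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.
\]
Then $\tr(A+B)=6$ and $S=\diag(0,1)$, and we take $U=V=I$. Identity \eqref{eq:ex0} reads $J_0(\pi)=4+\E_\pi[(\xi_2-\eta_2)^2]$. By \eqref{eq:indep}, the minimizers are obtained by coupling $\xi_1$ and $\eta_1$ in any way, Gaussian or not, and taking $\xi_2=\eta_2$ independent of that pair. This agrees with \cite[Corollary~4.4]{GW25}.

For $\lambda=3$ we have $f_3(1)=\frac12$ and $v_3=5+\frac32\log\frac43$. The product coupling has cost $6$, and $\DKL(\mu\otimes\nu|\pi^\lambda)=\frac13-\frac12\log\frac43$, as \eqref{eq:ex} requires.
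\end{example}

\begin{example}[Position of the transposes]\label{ex:rot}
Let $d=2$ and
\[
 R=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
 L=\begin{bmatrix}I&0\\R-I&I\end{bmatrix},\qquad
 M=\begin{bmatrix}I&0\\I&I\end{bmatrix}.
\]
The diagonal blocks of $M^\top L$ are $R$ and $I$, so we may take $U=\diag(R,I)$ and $S=V=I$. Since $\tr(A+B)=14$, we get $\AW_2^2(\mu,\nu)=6$, attained only by $\pi_P$ with $P=VU^\top=\diag(R^\top,I)$. The choice $P=V^\top U$ has $C^{\pi_P}=\diag(-I,I)$, and by \eqref{eq:cost} its cost is $14$.
\end{example}

\end{document}
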